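\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Exs}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\rmax}{r_{\max}}
\newcommand{\Ph}{\widehat{P}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\ninf}[1]{\|#1\|_\infty}
\newcommand{\algbox}[1]{\begin{center}\fbox{\begin{minipage}{0.94\textwidth}#1\end{minipage}}\end{center}}

\begin{document}

\begin{center}
{\bf\LARGE Variance-reduced $Q$-learning is locally minimax optimal,\\[4pt]
with the shortest possible burn-in}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
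We give a variance-reduced $Q$-learning method that adapts to the
difficulty of the individual problem. For a discounted MDP with horizon
$H=1/(1-\gamma)$, let $\I(\epsilon)$ be the smallest Kullback--Leibler
divergence of a change in the transitions that moves the optimal
$Q$-function by more than $\epsilon$ in $\ell_\infty$-norm. In the local
minimax sense, an $\epsilon$-accurate estimate requires order
$1/\I(2\epsilon)$ samples per state-action pair. We prove that on every
MDP our method needs only
$\Ot\big((1/\I(\epsilon/8)+\kappa H)\log(2|\Pi_\epsilon|)\big)$. Here
$\Pi_\epsilon$ is the set of policies that use $\epsilon$-optimal actions,
and $\kappa\in[1,H]$ bounds the expected number of visits to a single
state. No condition on action gaps or uniqueness is imposed. Up to
logarithmic factors, no estimator can improve the burn-in $\kappa H$ or
the power of $\log|\Pi_\epsilon|$ in the leading term. The model-based
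plug-in estimator does not share this guarantee: it needs a burn-in of
order $H^2$ even when $\kappa\le 3$.
\end{abstract}

\section{Introduction}

The worst-case sample complexity of tabular reinforcement learning with a
generative model is now well understood. Individual Markov decision
processes (MDPs) can be far easier than the worst case, however, and one
would like an algorithm to use only as many samples as the problem at
hand requires. The known guarantees of this kind take effect after a long
initial phase, or \emph{burn-in}, and some also need structural
assumptions on the optimal policy.

Our starting point is the analysis of variance-reduced $Q$-learning by
Wainwright~\cite{Wai19}. Write $H=1/(1-\gamma)$, let $\theta^*$ be the
optimal $Q$-function, and let $\sigma^*$ be the matrix of standard
deviations of the empirical Bellman operator at $\theta^*$. Theorem~1 and
Corollary~1 of that paper show that
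\begin{equation}\label{EqnSource}
\Ot\left(\frac{H^2\big(\ninf{\sigma^*}+\ninf{\theta^*}/H\big)^2}{\epsilon^2}+H^3\right)
\end{equation}
samples per state-action pair give an $\epsilon$-accurate estimate of
$\theta^*$. A refinement gives the minimax rate
$\Ot(H^3\rmax^2/\epsilon^2)$ for $\epsilon\le\rmax$. In this paper we
replace the first term of~\eqref{EqnSource} by the information-theoretic
lower bound of the instance, and the second by the smallest burn-in for
which such a statement can hold.

\paragraph{Related work and our contributions}

The minimax rate is due to Azar et al.~\cite{AMK13}. Its range of validity
for model-based methods was extended to all accuracies
in~\cite{AKY20,LWCC20}, and Zurek and Chen~\cite{ZC26} determined it up to
constants. Among model-free methods, variance reduction attains the rate
for $\epsilon\le\rmax$~\cite{SWWYY18,Wai19}, and truncation extends this
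to $\epsilon\le\sqrt H\rmax$~\cite{JKSW24}. Chen, Lu and
Zhang~\cite{CLZ26} recently covered the full range.

The work closest to ours concerns local optimality. Khamaru et
al.~\cite{KXWJ21} identified a variance functional $\nu$, and proved a
two-point local minimax lower bound of order $\nu/\sqrt N$ for sample
sizes $N$ above an instance-dependent threshold of order at least $H^2$.
Their matching upper bound assumes either a unique optimal policy, with a
sample size depending on the optimality gap, or a Lipschitz condition; see
also~\cite{BM24}. Mou et al.~\cite{MKWBJ22} gave instance-dependent bounds
for general contractions in terms of a localized Gaussian complexity.
These require $N\gtrsim H^4$ and contain higher-order terms. Even for
policy evaluation, the guarantee of~\cite{KPRWJ21} requires
$N\gtrsim H^2$.

We make three contributions.
\begin{itemize}
\item Theorem~\ref{ThmMain} bounds the sample complexity of a model-free
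method, on every MDP and at every accuracy, directly by the two-point
lower bound. The bound has a factor $\log(2|\Pi_\epsilon|)$ that accounts
for near-ties, and an additive burn-in $\kappa H$ that depends on neither
the accuracy nor any gap. This burn-in is never more than $H^2$, and it is
of order $H$ when states are seldom revisited. The method also retains the
minimax rate (Proposition~\ref{PropWorst}).
\item Proposition~\ref{PropLimits} shows that the burn-in and the factor
for near-ties are unavoidable for every estimator, whatever its memory or
running time.
\item Proposition~\ref{PropPlugin} shows that solving the empirical MDP
does not achieve this guarantee. On a simple chain, that estimator needs
order $H^{3/2}$ samples for an accuracy that our method reaches with
$\Ot(H)$.
\end{itemize}

Several ingredients come from earlier work. The interpretation of
recentering as a perturbation of the reward is from~\cite{Wai19}, and
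total-variance bounds go back to~\cite{AMK13}. Our inner loop adapts the
halving procedure of~\cite{CLZ26}, with its optimism, dyadic snapshots and
slow updates; slow updates and recursive differences appear
in~\cite{JKSW24}, the latter following~\cite{NLST17}. We extend that
procedure to starting points that violate the Bellman inequality. The main
new element is an outer scheme that keeps the biased errors of the inner
loop out of the final answer, so that the remaining errors cancel along
trajectories.

Section~\ref{SecBack} gives background and the local lower bound.
Section~\ref{SecMain} describes the algorithm and states the results.
Section~\ref{SecProofs} contains the proofs, apart from auxiliary lemmas
that are proved in the appendix.

\paragraph{Notation:} The letters $c,c'$ stand for positive universal
constants, not necessarily the same at each occurrence. Inequalities,
squares and positive parts of vectors are entrywise, and scalars are
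identified with constant vectors. The symbol $\Ot$ hides powers of the
logarithms of $H$, $\rmax/\epsilon$, $1/\delta$ and the number of
state-action pairs. It never hides $\log|\Pi_\epsilon|$.

\section{Background}\label{SecBack}

\subsection{Markov decision processes and $Q$-functions}

The MDP has finite state and action spaces $\mathcal X$ and $\mathcal U$,
with $D=|\mathcal X||\mathcal U|$ pairs, denoted by $z=(x,u)$ or $w$. The
discount factor $\gamma\in(0,1)$ and the reward $r$ are known, and
$\rmax=\ninf r$. The transition distributions $P_z$ are unknown. For a
function $v$ on $\mathcal X$, let $(Pv)(z)$ be its mean under $P_z$. We
also regard $v$ as a function of $(x,u)$, and set
\[
\A v:=v-\gamma Pv,\qquad
\sigma^2(v)(z):=\gamma^2\operatorname{var}_{x'\sim P_z}v(x').
\]
Note that $\A 1=1/H$.

We will vary the reward while holding $P$ fixed. For $f\in\mathbb R^D$,
let $Q[f]$ and $V[f]$ be the unique solution of
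\[
Q[f]=f+\gamma PV[f],\qquad V[f](x)=\max_u Q[f](x,u).
\]
The \emph{gap} is $g_f:=V[f]-Q[f]=\A V[f]-f\ge0$. We write
$\theta^*=Q[r]$, $v^*=V[r]$ and $\sigma^*=\sigma(v^*)$. Monotonicity and
contractivity of the Bellman operator give the \emph{comparison
principle}: if $\A v\ge f$ then $v\ge V[f]$, and if every state has an
action at which $\A v\le f$ then $v\le V[f]$.

For a deterministic policy $\pi$, let $P^\pi$ be the induced transition
matrix on pairs, and let $G^\pi:=(I-\gamma P^\pi)^{-1}$. The entry
$G^\pi(z,w)$ is the expected discounted number of visits to $w$ starting
from $z$. Each row sums to $H$. We have $Q[f]=\max_\pi G^\pi f$ entrywise,
and $G^\pi\A v=v$ by telescoping.

\subsection{The generative model}

A \emph{matrix sample} consists of one draw from each $P_z$, and all draws
are independent. We observe $N$ matrix samples, hence $ND$ transitions.
The empirical kernel of a batch is written $\Ph$. If $v$ is known in
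advance, then $\Ph v$ can be accumulated without storing the batch. The
\emph{plug-in estimator} instead stores the empirical kernel of all the
data and returns its optimal $Q$-function.

\subsection{The local complexity of an instance}

Let $\theta^*(P')$ be the optimal $Q$-function for the reward $r$ and
another kernel $P'$. With $\KL(P'\|P):=\sum_z\KL(P'_z\|P_z)$, define
\begin{equation}\label{EqnI}
\I(\epsilon):=\inf\big\{\KL(P'\|P)\;:\;
\ninf{\theta^*(P')-\theta^*}>\epsilon\big\}\in(0,\infty].
\end{equation}
Moduli of this type are classical~\cite{Bah60,DL91}. Following the
two-point framework of~\cite{CL15,KXWJ21}, let $N^*(\epsilon,\delta)$ be
the least $N$ such that, for each $P'$, some estimator is
$\epsilon$-accurate with probability at least $1-\delta$ under both $P$
and $P'$. The estimator may be tailored to this pair. For $\delta<1/4$, we
have
\begin{equation}\label{EqnLower}
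N^*(\epsilon,\delta)\ge\frac{\log(1/(4\delta))}{2\,\I(2\epsilon)}.
\end{equation}
Indeed, suppose that $\ninf{\theta^*(P')-\theta^*}>2\epsilon$. The event
that the estimate is within $\epsilon$ of $\theta^*(P')$ has probability
at least $1/2$ under $P'$ and at most $\delta$ under $P$. Data processing
then gives $N\KL(P'\|P)\ge\frac12\log(1/(4\delta))$. The bound holds even
if the supports of the transitions are known.

Two more quantities enter our results. Call a pair \emph{admissible} if
$g_r(x,u)\le\epsilon$, and let $\Pi_\epsilon$ be the set of deterministic
policies that use only admissible pairs. Call a state \emph{absorbing} if
every action returns to it with probability one. The \emph{visit number}
is
\[
\kappa:=\max\big\{1,\ \max_{\pi,z,w}G^\pi(z,w)\big\}\in[1,H],
\]
where $w$ ranges over pairs at non-absorbing states. For example,
$\kappa=1$ in an episodic problem whose state records the time.

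\section{Variance-reduced $Q$-learning}\label{SecMain}

\subsection{An oracle form of recentering}

An algorithm that holds a value function $v$ and a table
$q\approx r+\gamma Pv$ has an exact Bellman update for the \emph{implied
reward} $f=q-\gamma Pv$. If it could recenter at $v^*$ and then solve the
resulting problem exactly, it would return
\begin{equation}\label{EqnOracle}
\theta^\circ:=Q[f^\circ],\qquad\text{where}\quad
f^\circ:=r+\gamma(\Ph-P)v^*.
\end{equation}
The entries of $f^\circ-r$ are independent and centered, so they partly
cancel when summed along a trajectory. We show in Lemma~\ref{LemOracle}
that the accuracy of this oracle is governed by $\I$.

To imitate the oracle with few samples, we need the same cancellation in
the errors caused by not knowing $v^*$. We therefore use a cheap but
biased inner loop only to propose value functions. Every table passed from
one epoch to the next is built from fresh batches, applied to functions
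that were fixed before those batches were drawn.

\subsection{An implementable algorithm}

The inputs are an accuracy $\epsilon\in(0,H\rmax]$, a failure probability
$\delta\in(0,1)$ and a budget $N$. Let $K=2^J$ be the smallest power of two
that is at least $64H$, and set
\begin{gather*}
s_j=2^{-j}H\rmax,\qquad
E=\Big\lceil\log_2\frac{8H\rmax}{\epsilon}\Big\rceil,\qquad
M=\max\Big\{0,\Big\lfloor\log_2\frac{\sqrt H\rmax}{\epsilon}\Big\rfloor\Big\},\\
L=\log\frac{4DE^2K}{\delta},\qquad \eta=\frac1{600J},\qquad
B=\Big\lceil\frac{JL}{\eta}\Big\rceil,\qquad
N_0=\Big\lfloor\frac N{3E}\Big\rfloor,\qquad
n=\Big\lfloor\frac N{3E^2}\Big\rfloor .
\end{gather*}
These choices ensure that $M\le E-3$ and
\begin{equation}\label{EqnScales}
s_E\le\epsilon/8,\qquad \epsilon\le s_M\le2\sqrt H\epsilon,\qquad
s_M\ge\sqrt H\epsilon\ \text{ if }M\ge1.
\end{equation}

\subsubsection{The basic update}

Given $\Delta$ with $\ninf\Delta\le d$, draw $p$ fresh successors $x'_l$
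of each pair $(x,u)$, and put $Y_l=\gamma\Delta(x'_l)-\Delta(x)$. Our
optimistic estimate of $\gamma P\Delta$ is
\[
\mathcal V(\Delta;d,p)(x,u):=\Delta(x)+\frac1p\sum_{l=1}^p
\Big(Y_l+\frac{\eta Y_l^2}{d}\Big).
\]

\subsubsection{A single epoch}

\algbox{{\bf Function} $\texttt{RunEpoch}(v,q;s)$
\begin{enumerate}
\item[(1)] Set $\lambda=2s/K$, $y_0=v$ and $\theta_0=q$.
\item[(2)] For $k=1,\ldots,K$:
\begin{itemize}
\item At each state, set $y_k(x)=y_{k-1}(x)+\lambda$ if
$\max_u\theta_{k-1}(x,u)>y_{k-1}(x)$, and $y_k(x)=y_{k-1}(x)-\lambda$
otherwise.
\item If $k<K$, let $2^i$ be the largest power of two dividing $k$, and set
\[
\theta_k=\theta_{k-2^i}+\mathcal V(y_k-y_{k-2^i};\,2^i\lambda,\,2^iB).
\]
\end{itemize}
\end{enumerate}
{\bf Output:} $y_K$.}

An epoch uses $BJK/2\le cHJ^3L$ matrix samples. After step $k$, the only
iterates needed again are those whose indices are obtained by zeroing
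trailing binary digits of $k$. So at most $J+1$ of them are stored.

\subsubsection{Overall algorithm}

The algorithm runs in rounds. Each round recenters at an \emph{anchor}
$\bar v$, which is the output of the previous round.

\algbox{{\bf Algorithm: Variance-reduced $Q$-learning with restarts}

\medskip
Initialize $\bar v=0$. For rounds $m=0,\ldots,M$:
\begin{enumerate}
\item[(1)] From a fresh batch of size $N_0$, compute
$\bar q=r+\gamma\Ph\bar v$. Set $v_0=0$.
\item[(2)] For $j=0,\ldots,E-1$, use a fresh batch of size $n$ to compute
\[
q_j=\begin{cases}
\bar q+\gamma\Ph_j(v_j-\bar v)&\text{if }j\le m,\\
q_{j-1}+\gamma\Ph_j(v_j-v_{j-1})&\text{if }j>m,
\end{cases}
\]
and set $v_{j+1}=\texttt{RunEpoch}(v_j,q_j;2s_j)$.
\item[(3)] Replace $\bar v$ by $v_E$.
\end{enumerate}
{\bf Output:} the table $\widehat\theta=q_{E-1}$ of the last round.}

For $j\le m$, each table is rebuilt from the anchor, which discards the
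errors of the coarser epochs. For $j>m$, the tables change by ever smaller
amounts, so the iterates approach the solution of a single perturbed
problem. The algorithm stores $\mathcal O(D\log(2H))$ numbers and performs
$\mathcal O(D)$ operations per matrix sample.

\subsection{Theoretical guarantees}

Let $\Lambda:=\log(4H^2\rmax/\epsilon)$, so that $E,J\le c\Lambda$ and
$L\le c\log(2DH\Lambda/\delta)$.

\subsubsection{Local minimax optimality}

\begin{theorem}\label{ThmMain}
There is a universal constant $c$ such that the following holds for every
MDP, every $\epsilon\in(0,H\rmax]$ and every $\delta\in(0,1)$. If
\begin{equation}\label{EqnMain}
N\ge c\left\{\Lambda\,\frac{L+\log|\Pi_\epsilon|}{\I(\epsilon/8)}
+\Lambda^5L\log(2|\Pi_\epsilon|)\,\kappa H\right\},
\end{equation}
then the algorithm uses at most $N$ matrix samples, and
$\ninf{\widehat\theta-\theta^*}\le\epsilon$ with probability at least
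$1-\delta$. If $\Pi_\epsilon$ contains a single policy, the maximum
defining $\kappa$ may be restricted to that policy.
\end{theorem}

By~\eqref{EqnLower}, the requirement~\eqref{EqnMain} is at most
\[
\Ot\Big(\big(N^*(\epsilon/16,1/8)+\kappa H\big)\log(2|\Pi_\epsilon|)\Big).
\]
Thus the algorithm competes with estimators that are told that the kernel
is one of two candidates. It is not given $\I$, $\kappa$ or
$\Pi_\epsilon$. We have $|\Pi_\epsilon|=1$ in policy evaluation, and
whenever the optimal policy is unique and $\epsilon$ is below the smallest
positive gap. In general, $\log|\Pi_\epsilon|$ is at most $\log|\mathcal U|$
times the number of states with a near-tie.

\subsubsection{Explicit and worst-case bounds}

Let $b$ be the largest range of $v^*$ over the support of a single $P_z$,
and define
\[
\nu_\epsilon^2:=\max_{\pi\in\Pi_\epsilon}\max_z\sum_wG^\pi(z,w)^2\sigma^*(w)^2.
\]
For small $\epsilon$, this is the functional of~\cite{KXWJ21} in the case
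of known rewards.

\begin{corollary}\label{CorExplicit}
We have
$1/\I(\epsilon/8)\le c\,(\nu_\epsilon^2/\epsilon^2+\kappa b/\epsilon+\kappa H)$.
Consequently, the algorithm is $\epsilon$-accurate with probability at
least $1-\delta$ given
\[
\Ot\left(\Big(\frac{\nu_\epsilon^2}{\epsilon^2}+\frac{\kappa b}{\epsilon}
+\kappa H\Big)\log(2|\Pi_\epsilon|)\right)
\]
matrix samples.
\end{corollary}

When near-ties are numerous, the same algorithm has a second guarantee.

\begin{proposition}\label{PropWorst}
The conclusion of Theorem~\ref{ThmMain} also holds if
\[
N\ge cL\left\{\Lambda\Big(\frac{\ninf{Q[\sigma^*]}^2}{\epsilon^2}+\frac{Hb}{\epsilon}\Big)
+\Lambda^5\min\Big\{H^2,\frac{H^3\rmax^2}{\epsilon^2}\Big\}\right\}.
\]
Up to logarithmic factors, this requirement is at most the
bound~\eqref{EqnSource}, and at most $H^3\rmax^2/\epsilon^2$.
\end{proposition}

\subsubsection{Sharpness of the guarantee}

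Theorem~\ref{ThmMain} exceeds the lower bound~\eqref{EqnLower} through the
burn-in and through the factor $\log|\Pi_\epsilon|$. Both are needed. We
say that an estimator \emph{succeeds} on a family of MDPs if it is
$\epsilon$-accurate with probability at least $3/4$ on each member. All
the examples below have $\rmax=1$.

\begin{proposition}\label{PropLimits}
\begin{enumerate}
\item[(a)] Let $H\ge50$, $\kappa_0\in[1,H]$ and $\epsilon\in[1/H,1/50]$.
There is a family of single-action MDPs with $D\le cH^6$,
$\kappa\asymp\kappa_0$ and $1/\I(\epsilon/8)\le c(\epsilon^{-2}+\kappa)$,
on which success requires $N\ge c'\sqrt{\kappa H}/\epsilon$.
\item[(b)] For each integer $p\ge2$ there is $c_p>0$ such that the
following holds for all sufficiently large $k$ and all $\epsilon\le1$.
There is a family of two-action MDPs with $3k+1$ states, $H=4k$,
$\kappa=1$ and $1/\I(\epsilon/8)\le ck/\epsilon^2$, on which success
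requires $N\ge c_pk^{2-1/p}/\epsilon^2$.
\end{enumerate}
\end{proposition}

Suppose that some estimator satisfied Theorem~\ref{ThmMain} with
$\kappa H$ replaced by a smaller quantity $T\ge\max\{\kappa,2500\}$. Part
(a) with $\epsilon=T^{-1/2}$ gives $\sqrt{\kappa HT}=\Ot(T)$. Hence $T$
equals $\kappa H$ up to logarithmic factors, throughout the range of
$\kappa$. In part (b) we have $\log|\Pi_\epsilon|\le ck$. Taking
$\epsilon=1/k$ shows that the factor $\log|\Pi_\epsilon|$ in the leading
term cannot be replaced by any smaller power of it.

\begin{proposition}\label{PropPlugin}
For all sufficiently large $H$, there is a single-action MDP with
$D=2\lceil H^7\rceil$, $\kappa\le3$ and
$1/\I(\epsilon/8)\le c(\epsilon^{-2}+H)$ for all $\epsilon\le1$, with the
following property. For every $N\le H^2$, the plug-in estimator has
$\ell_\infty$-error at least $H/(100N)$ with probability at least $1/2$.
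\end{proposition}

By the same reasoning, the plug-in estimator needs a burn-in of order
$H^2$ here, up to logarithms, whereas $H$ suffices for our algorithm. At
$\epsilon=H^{-1/2}$, the bound~\eqref{EqnSource} is $\Ot(H^3)$, the plug-in
estimator requires order $H^{3/2}$ samples, and Theorem~\ref{ThmMain}
gives $\Ot(H)$. The cause is the bias of the plug-in estimator, a
phenomenon studied in~\cite{MSST07}.

\section{Proofs}\label{SecProofs}

Throughout, $\ell:=L+\log|\Pi_\epsilon|$ and $\rho:=\sqrt{HL/n}$.

\subsection{Proof of Theorem~\ref{ThmMain}}

\subsubsection{High-level roadmap}

We first show that each round solves an MDP whose reward is the oracle
reward $f^\circ$ plus a few batch errors. An induction over rounds then
shows that the functions generating these errors eventually have total
variance of order $H\epsilon^2$ along near-optimal trajectories. In the
last round, cancellation reduces the effect of such an error to about
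$\sqrt{\kappa H\epsilon^2/n}$, which explains the burn-in.

Let $Q_\epsilon[f]:=\max_{\pi\in\Pi_\epsilon}G^\pi f$. This is the fixed
point of the Bellman operator whose maximum is restricted to admissible
actions. All greedy actions of a table within $\epsilon/2$ of $\theta^*$
are admissible, so the restricted and unrestricted operators agree on such
a table. Therefore
\begin{equation}\label{EqnLocal}
Q[f]=Q_\epsilon[f]\quad\text{whenever either one is within $\epsilon/2$ of $\theta^*$.}
\end{equation}

\begin{lemma}[Accuracy of the oracle]\label{LemOracle}
If the batch in~\eqref{EqnOracle} has size
$N_0\ge\ell\max\{1/\I(\epsilon/8),2\kappa H\}$, then
$\ninf{\theta^\circ-\theta^*}\le\epsilon/4$ with probability at least
$1-2De^{-L}$.
\end{lemma}

\subsubsection{Norms adapted to the MDP}

For a reward $f$ and a scale $s>0$, let $\|\cdot\|_{s,f}$ be the norm on
$\mathbb R^D$ with unit ball
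\[
\big\{\phi:\ \ninf\phi\le s\ \text{ and }\ |\phi|\le\A h+g_f
\text{ for some }h:\mathcal X\to[0,s]\big\}.
\]
This set is compact, convex and symmetric. Taking $h=s$ shows that
$\|1\|_{s,f}\le H/s$, and the norm is monotone in $|\phi|$. For functions
on $\mathcal X$, define the norm
\[
[\Delta]_{s,f}:=\max\Big\{\ninf\Delta/s,\
\big(\|\sigma^2(\Delta)\|_{s,f}/s\big)^{1/2}\Big\}.
\]
Its unit ball is convex because $\sigma^2$ is convex. Both norms are
non-increasing in $s$, and they grow by a factor of at most $s/s'$ when
$s$ is lowered to $s'$.

Suppose that $\ninf{v-V[f]}\le s$. We say that
\begin{itemize}
\item $v$ \emph{$s$-solves} $f$ if in addition $f-\A v\le s/H$;
\item $v$ is \emph{$s$-regular} for $f$ if in addition
$(f-\A v)_+\le\A h+g_f$ for some $0\le h\le s$.
\end{itemize}
Both properties persist when $s$ increases.

\begin{lemma}[Deterministic bounds]\label{LemDet}
\begin{enumerate}
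\item[(a)] If $\|f'-f\|_{s,f}\le\alpha\le1$, then
$\ninf{V[f']-V[f]}\le\alpha s$ and $\ninf{Q[f']-Q[f]}\le2\alpha s$. If
$\alpha\le1/2$, then also $\|\cdot\|_{s,f'}\le3\|\cdot\|_{s,f}$.
\item[(b)] If $v$ $s$-solves $f'$ and $\|f'-f\|_{s,f}\le1$, then $v$ is
$2s$-regular for $f$.
\item[(c)] If $v$ is $s$-regular for $f$, then $[v-V[f]]_{s,f}\le3$.
\item[(d)] We have $\sigma^2(v^*)\le7s_0\A h$ for some $0\le h\le s_0$.
In particular, $[v^*]_{s_0,f}\le3$ for every $f$.
\end{enumerate}
\end{lemma}

\begin{lemma}[A single epoch]\label{LemEpoch}
If $v$ is $s$-regular for $f=q-\gamma Pv$, then the output of
$\texttt{\upshape RunEpoch}(v,q;s)$ $(s/4)$-solves $f$ with probability at
least $1-2DKe^{-L}$.
\end{lemma}

\begin{lemma}[Batch errors]\label{LemBatch}
Suppose that $\rho\le1$. Fix $\Delta$, and let $\xi=\gamma(\Ph-P)\Delta$
for a batch of size at least $n$. With probability at least $1-4De^{-L}$,
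the following hold simultaneously for all $s$ and $f$.
\begin{enumerate}
\item[(a)] $\|\xi\|_{s,f}\le4\rho\,[\Delta]_{s,f}$.
\item[(b)] If $n\ge\kappa\ell$, then
$|G^\pi\xi|\le4\sqrt{\kappa\ell/n}\;[\Delta]_{s,f}\,(s+Q[f]-G^\pi f)$ for
all $\pi\in\Pi_\epsilon$.
\end{enumerate}
\end{lemma}

Since Lemma~\ref{LemBatch} is uniform in $f$, we may apply it with rewards
that depend on the data.

\subsubsection{The good event and the induction hypothesis}

In each round, define $f^\circ$ and $\theta^\circ$ by~\eqref{EqnOracle}
with the batch from step (1), and put $v^\circ=V[f^\circ]$. Let
$\Delta_j=v_j-\bar v$ for $j\le m$, and $\Delta_j=v_j-v_{j-1}$ for $j>m$.
Conditionally on the past, we apply Lemma~\ref{LemOracle} once per round,
Lemma~\ref{LemEpoch} to each epoch, and Lemma~\ref{LemBatch} to $v^*$,
$\bar v-v^*$ and each $\Delta_j$. The total failure probability is at most
\[
E\big(2D+2DKE+4D(E+2)\big)e^{-L}\le\delta.
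\]
We assume from now on that none of these applications fails.

Let $\C$ be the set of admissible pairs at non-absorbing states that have
at least two admissible actions. Put $g^+:=g_r\one_{\C^c}$ and
$\omega:=\ninf{V[\one_\C]}$. There are at most $\log_2|\Pi_\epsilon|$ such
states, so
\[
\omega\le\min\{H,\ \kappa\log_2|\Pi_\epsilon|\}.
\]
Since $\ninf{\theta^\circ-\theta^*}\le\epsilon/4$, we have
$|g_{f^\circ}-g_r|\le\epsilon/2$. The two gaps coincide at absorbing
states, and both vanish at a pair that is the only admissible one at its
state. Every other pair outside $\C$ has $g_r>\epsilon$. Hence, in every
round,
\begin{equation}\label{EqnGaps}
g^+\le2g_{f^\circ}\qquad\text{and}\qquad
g_{f^\circ}\le2g^++2\epsilon\one_\C.
\end{equation}

Set $a:=160E\rho$. Condition~\eqref{EqnMain} gives the hypothesis of
Lemma~\ref{LemOracle}, as well as
$n\ge c'E^2L\log(2|\Pi_\epsilon|)\kappa H$ with $c'$ as large as we wish.
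Since $\omega^2\le\kappa H\log_2|\Pi_\epsilon|$, it follows that
\begin{subequations}
\begin{gather}
a\le1/9,\qquad\text{and}\qquad 2a\omega\le\sqrt H\ \text{ if }M\ge1,
\label{EqnCondA}\\
160E\sqrt{\kappa\ell/n}\le1/(16\sqrt H).\label{EqnCondB}
\end{gather}
\end{subequations}

Our induction hypothesis is that, with $\tau=s_m$, the anchor of round $m$
satisfies
\begin{equation}\label{EqnAnchor}
\ninf{\bar v-v^*}\le3\tau,\qquad
\sigma^2(\bar v-v^*)\le145\tau(\A h+g^+)\quad\text{for some }0\le h\le\tau.
\end{equation}
The base case $m=0$, where $\bar v=0$, follows from Lemma~\ref{LemDet}(d).

\subsubsection{Analysis of one round}\label{SecRound}

Fix a round $m$ and assume~\eqref{EqnAnchor}. We omit the reward from the
norms when it is $f^\circ$. Lemmas~\ref{LemDet}(d) and~\ref{LemBatch}(a)
give $\|r-f^\circ\|_{s_0}\le12\rho\le a$. We also have
\begin{equation}\label{EqnTwo}
[\bar v-v^*]_\tau\le18\qquad\text{and}\qquad[v^*-v^\circ]_\tau\le6.
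\end{equation}
The first bound follows from~\eqref{EqnGaps} and~\eqref{EqnAnchor}. For
$m\ge1$, the second holds because
$\ninf{v^*-v^\circ}\le\epsilon\le\tau/\sqrt H$. For $m=0$, it follows from
Lemma~\ref{LemDet}(b,c), since $v^*$ $s_0$-solves $r$.

Let $f_j=q_j-\gamma Pv_j$ and $f_{-1}=r$. With
$\bar\xi=\gamma(\Ph-P)(\bar v-v^*)$ and $\xi_j=\gamma(\Ph_j-P)\Delta_j$,
the updates give
\begin{equation}\label{EqnImplied}
f_j-f^\circ=\begin{cases}
\bar\xi+\xi_j&\text{if }0\le j\le m,\\
\bar\xi+\xi_m+\cdots+\xi_j&\text{if }j>m.
\end{cases}
\end{equation}
Put $t_j=\max\{s_j,\tau\}$. We prove by induction on $j=0,\ldots,E-1$ that
\begin{enumerate}
\item[(i)] $v_j$ $s_j$-solves $f_{j-1}$, and $[v_j-v^\circ]_{t_j}\le6$;
\item[(ii)] $[\Delta_j]_{t_j}\le30$ and $\|f_j-f^\circ\|_{t_j}\le a$;
\item[(iii)] $v_j$ is $2s_j$-regular for $f_j$.
\end{enumerate}

\paragraph{Proof of (i):} The function $v_0=0$ $s_0$-solves $r$. For
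$j\ge1$, the first assertion follows from (iii) at $j-1$ and
Lemma~\ref{LemEpoch}. In either case we have
$\|f_{j-1}-f^\circ\|_{t_j}\le2a\le1$, so Lemma~\ref{LemDet}(b,c) gives the
second assertion.

\paragraph{Proof of (ii):} The bound on $\Delta_j$ follows from (i),
\eqref{EqnTwo} and the triangle inequality. By Lemma~\ref{LemBatch}(a),
each of the at most $E+1$ terms in~\eqref{EqnImplied} then has norm at most
$120\rho$ at scale $t_j$. Finally, $120(E+1)\rho\le a$ because $E\ge3$.

\paragraph{Proof of (iii):} By (i) and Lemma~\ref{LemDet}(b), it suffices
to show that $\|f_j-f_{j-1}\|_{s_j,f_j}\le1$. If $j\le m$, then $t_j=s_j$
and $\|f_j-f_{j-1}\|_{s_j}\le3a$. By (ii) and Lemma~\ref{LemDet}(a),
changing the reference from $f^\circ$ to $f_j$ gives the bound $9a\le1$.

If $j>m$, then $v_j$ and $v_{j-1}$ are both $4s_j$-regular for $f_{j-1}$.
Lemma~\ref{LemDet}(c) gives $[\Delta_j]_{s_j,f_{j-1}}\le24$, so that
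$\|f_j-f_{j-1}\|_{s_j,f_{j-1}}\le96\rho\le a$. Changing the reference from
$f_{j-1}$ to $f_j$ gives the bound $3a\le1$.

\medskip
This completes the induction on $j$. Write $\widetilde f=f_{E-1}$. One more
use of Lemma~\ref{LemEpoch}, together with (ii) and (iii), yields
\begin{equation}\label{EqnRoundEnd}
v_E\ \ s_E\text{-solves }\widetilde f,\qquad
\|\widetilde f-f^\circ\|_\tau\le a,\qquad
\ninf{q_{E-1}-Q[\widetilde f]}\le4s_E\le\epsilon/2.
\end{equation}

\subsubsection{Proof of the inductive step}\label{SecStep}

Suppose that $m<M$. Let $\tau'=\tau/2$, which is at least $\sqrt H\epsilon$
by~\eqref{EqnScales}, and let $s=\max\{a\tau,s_E\}$.
By~\eqref{EqnCondA} and $\omega\le H$, we have
\[
s\le\tau'\qquad\text{and}\qquad s\epsilon\omega\le\tau'^2.
\]
By~\eqref{EqnRoundEnd}, we have $\|\widetilde f-f^\circ\|_s\le1$, so $v_E$
is $2s$-regular for $f^\circ$. In particular,
$\ninf{v_E-v^*}\le2s+\epsilon/4\le3\tau'$. Moreover,
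Lemma~\ref{LemDet}(c) gives
$\sigma^2(v_E-v^\circ)\le18s(\A h+g_{f^\circ})$ for some $0\le h\le2s$.
Using~\eqref{EqnGaps} and $\one_\C\le\A V[\one_\C]$, we obtain
\begin{align*}
\sigma^2(v_E-v^*)&\le2\sigma^2(v_E-v^\circ)+\epsilon^2/8\\
&\le\A\big(36sh+72s\epsilon V[\one_\C]+H\epsilon^2/8\big)+72sg^+.
\end{align*}
The argument of $\A$ takes values in $[0,145\tau'^2]$, and
$72s\le145\tau'$. This proves~\eqref{EqnAnchor} for round $m+1$.

\subsubsection{Cancellation in the last round}

In round $M$, we have $\tau\le2\sqrt H\epsilon$. By~\eqref{EqnImplied},
the difference $\widetilde f-f^\circ$ is a sum of at most $E+1$ batch
errors, each generated by a function with $[\,\cdot\,]_\tau\le30$. For
$\pi\in\Pi_\epsilon$, put $d^\pi=\theta^\circ-G^\pi f^\circ\ge0$.
Lemma~\ref{LemBatch}(b) and~\eqref{EqnCondB} give
\[
|G^\pi(\widetilde f-f^\circ)|\le160E\sqrt{\kappa\ell/n}\,(\tau+d^\pi)
\le\epsilon/8+d^\pi.
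\]
Hence $G^\pi\widetilde f\le\theta^\circ+\epsilon/8$ for all
$\pi\in\Pi_\epsilon$. A policy that is greedy for $\theta^\circ$ lies in
$\Pi_\epsilon$ and has $d^\pi=0$, so for this policy
$G^\pi\widetilde f\ge\theta^\circ-\epsilon/8$. It follows that
$Q_\epsilon[\widetilde f]$ is within $\epsilon/8$ of $\theta^\circ$, and so
within $3\epsilon/8$ of $\theta^*$. By~\eqref{EqnLocal}, it equals
$Q[\widetilde f]$, and~\eqref{EqnRoundEnd} gives
$\ninf{\widehat\theta-\theta^*}\le\epsilon$.

The batches in steps (1) and (2) use at most $2N/3$ matrix samples. The
epochs use at most $cE^2HJ^3L\le N/3$. Finally, policies outside
$\Pi_\epsilon$ enter the use of $\kappa$ only through the bound on
$\omega$, and $\omega=0$ if $|\Pi_\epsilon|=1$. \qed

\subsection{Proof of Corollary~\ref{CorExplicit}}

If $\KL(P'\|P)\le\varrho<\infty$, then $P'$ agrees with $P$ at absorbing
states. Over the other pairs, $\sum_wG^\pi(z,w)^2\le\kappa H$. The
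inequalities of Pinsker and Cauchy--Schwarz therefore give
\begin{equation}\label{EqnPinsker}
\ninf{G^\pi\gamma(P'-P)\Delta}\le\sqrt{2\kappa H\varrho}\;\ninf\Delta
\qquad\text{for all $\Delta$ and $\pi\in\Pi_\epsilon$.}
\end{equation}
Let $\phi=\gamma(P'-P)v^*$. Then $(G^\pi\phi)(z)$ is the mean under $P'$ of
$X=\sum_wG^\pi(z,w)\gamma\{v^*(x'_w)-Pv^*(w)\}$, where $(x'_w)$ is a
matrix sample. Under $P$, Bernstein's moment bound gives
\[
\log\Exs e^{\pm tX}\le\frac{t^2\nu_\epsilon^2}{2(1-t\kappa b/3)}
\qquad\text{for }0<t<\frac3{\kappa b}.
\]
The variational inequality $t\,\Exs_{P'}X\le\varrho+\log\Exs e^{tX}$,
applied to $\pm X$ and optimized over $t$, yields
$\ninf{G^\pi\phi}\le\nu_\epsilon\sqrt{2\varrho}+\kappa b\varrho$.

Let $\theta'$ and $v'$ solve the Bellman equation of $P'$ with the maximum
restricted to admissible actions, and put $e=\ninf{\theta'-\theta^*}$. Then
$\theta'=Q_\epsilon[r+\phi+\gamma(P'-P)(v'-v^*)]$, while
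$\theta^*=Q_\epsilon[r]$. Therefore
\[
e\le\nu_\epsilon\sqrt{2\varrho}+\kappa b\varrho+\sqrt{2\kappa H\varrho}\;e.
\]
Take $1/\varrho=c(\nu_\epsilon^2/\epsilon^2+\kappa b/\epsilon+\kappa H)$
with $c$ large, so that $e\le\epsilon/8$. The greedy actions of $\theta'$
are then admissible, so $\theta'=\theta^*(P')$. This shows that
$\I(\epsilon/8)\ge\varrho$. \qed

\subsection{Proof of Proposition~\ref{PropWorst}}

We make two changes to the proof of Theorem~\ref{ThmMain}. First, with
probability at least $1-2De^{-L}$, Bernstein's inequality gives
$|f^\circ-r|\le\sigma^*\sqrt{2L/N_0}+bL/N_0$. On this event,
\[
\ninf{\theta^\circ-\theta^*}\le\ninf{Q[\sigma^*]}\sqrt{2L/N_0}+HbL/N_0\le\epsilon/4,
\]
which replaces Lemma~\ref{LemOracle}. Second, since
$s_M\le\min\{2\sqrt H\epsilon,H\rmax\}$, the hypothesis gives
$a\le\epsilon/(16s_M)$. By~\eqref{EqnScales} and $\omega\le H$, this
implies~\eqref{EqnCondA}, so Sections~\ref{SecRound} and~\ref{SecStep}
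apply. In the last round, \eqref{EqnRoundEnd} and Lemma~\ref{LemDet}(a)
give $\ninf{Q[\widetilde f]-\theta^\circ}\le2as_M\le\epsilon/8$ directly,
without~\eqref{EqnCondB}.

For the comparison with~\eqref{EqnSource}, note that
$\ninf{Q[\sigma^*]}\le H\ninf{\sigma^*}$ and
$Hb/\epsilon\le H^2+\ninf{\theta^*}^2/\epsilon^2$. For the minimax rate,
Cauchy--Schwarz and Lemma~\ref{LemDet}(d) give
$\ninf{Q[\sigma^*]}^2\le H\ninf{Q[\sigma^2(v^*)]}\le7Hs_0^2$, while
$Hb/\epsilon\le2Hs_0^2/\epsilon^2$. \qed

\subsection{Proof of Proposition~\ref{PropLimits}}

\paragraph{Proof of part (a):} Let $m=\lfloor H/\kappa_0\rfloor$ and
$k=\lceil16H^5\rceil$. The chain passes cyclically through $m$ stages.
Stage $i$ has a hub, $2k$ leaves indexed by
$(j,e)\in\{1,\ldots,k\}\times\{\pm1\}$, and two states with rewards $\pm1$.
All other rewards are zero. The hub moves to a leaf drawn from a
distribution $p_i$. The leaf moves to one of the two rewarded states, with
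mean reward $\mu_i(j,e)$, and that state moves to the next hub. Thus
$\kappa=1/(1-\gamma^{3m})\asymp H/m\asymp\kappa_0$.

Put $\alpha=(\kappa H)^{-1/2}$ and $t=25\epsilon/(\alpha H)\le1/2$. The
family is indexed by $\vartheta\in\{0,1\}$ and signs $\zeta_{ij}$, through
\[
\mu_i(j,e)=\alpha e\zeta_{ij},\qquad
p_i(j,e)=\frac{1+\vartheta te\zeta_{ij}}{2k}.
\]
The value of a hub is $\vartheta\gamma^2\alpha t/(1-\gamma^3)$. It is zero
for $\vartheta=0$ and exceeds $2\epsilon$ for $\vartheta=1$.

To bound $\I$, let $\KL(P'\|P)=\varrho\le1/\kappa$, and let $\varrho_i$ be
the contribution of stage $i$. The kernel $P'$ has the same layered form,
with parameters $p'_i$ and $\mu'_i$. We use Pinsker's inequality, the
bounds $p'_i\le2p_i+2(\sqrt{p'_i}-\sqrt{p_i})^2$ and
$\|\sqrt{p'_i}-\sqrt{p_i}\|_2^2\le\varrho_i$, and $\|p_i\|_2\le\alpha$.
They give
\[
|\langle p'_i,\mu'_i\rangle-\langle p_i,\mu_i\rangle|
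\le\alpha\|p'_i-p_i\|_1+\langle p'_i,|\mu'_i-\mu_i|\rangle
\le3\alpha\sqrt{2\varrho_i}+2\varrho_i\sqrt{2\varrho}.
\]
Apart from the reward in the current stage, the value of any state is a
combination of these inner products with fixed weights in $[0,\kappa]$
that sum to at most $H$. Hence
\[
\ninf{\theta^*(P')-\theta^*}\le\sqrt{2\varrho}\,
\big(1+3\alpha\sqrt{\kappa H}+2\kappa\varrho\big)\le6\sqrt{2\varrho},
\]
which gives the stated bound on $1/\I(\epsilon/8)$.

For the lower bound we may assume that $N\le H^2$. Draw the signs
independently and uniformly. The samples at the leaves, and the indices $j$
in the samples at the hubs, have the same law for both values of
$\vartheta$. With probability at least $1-mN^2/k\ge15/16$, no hub repeats
an index. Given all these data and no repetition, the $mN$ remaining labels
$e$ are independent, with means $\vartheta t\widehat\zeta_{ij}$. Here
$\widehat\zeta_{ij}$ is the posterior mean of $\zeta_{ij}$ given the $2N$
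samples at its two leaves.

A sign with mean $y$ has divergence at most $y^2$ from a fair sign. So those
$2N$ samples carry information at most $2N\alpha^2$ about $\zeta_{ij}$, and
Pinsker's inequality gives $\Exs\widehat\zeta_{ij}^2\le4N\alpha^2$. The
total variation distance between the two mixtures is therefore at most
\[
\frac1{16}+\sqrt{2mN^2t^2\alpha^2}=\frac1{16}+\frac{25\sqrt{2m}\,N\epsilon}{H}.
\]
Success requires this distance to be at least $1/2$, which gives
$N\ge c'\sqrt{\kappa H}/\epsilon$.

\paragraph{Proof of part (b):} We use the moment-matching method
of~\cite{LNS99,CL11}. Since $|y|$ is not a polynomial, some signed measure
on $[-1,1]$ annihilates the polynomials of degree less than $p$ but not
$|y|$. Normalize and symmetrize its positive and negative parts. This gives
symmetric random variables $U_0,U_1\in[-1,1]$ with equal moments of order
less than $p$ and, after relabeling,
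$d:=\Exs(U_1)_+-\Exs(U_0)_+>0$.

The MDP has $k$ consecutive stages, followed by an absorbing state. Stage
$i$ has a decision state and two outcome states, which both lead to the
next stage. One outcome state has reward one, and all other rewards are
zero. The two actions reach the rewarded outcome with probabilities $1/2$
and $(1+\mu_i)/2$, and the family is indexed by $\mu\in[-1,1]^k$. By
Pinsker's inequality and Cauchy--Schwarz,
$\ninf{\theta^*(P')-\theta^*}\le\sqrt{k\KL(P'\|P)/2}$, which gives the
bound on $1/\I$.

The value of the first state is $\sum_i\gamma^{2i-1}(1+(\mu_i)_+)/2$, and
$\gamma^{2k}\ge1/2$. Under hypothesis $\vartheta\in\{0,1\}$, draw the
$\mu_i$ as independent copies of $\alpha U_\vartheta$, where
$\alpha=20\epsilon/(kd)$. The two means of the value differ by at least
$5\epsilon$. For large $k$, the value is within $\epsilon$ of its mean with
probability at least $0.99$, by Chebyshev's inequality. Success thus
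requires the two mixtures to be at total variation distance at least
$0.48$.

We may assume that $N\alpha^2\le1/2$. Encode the outcomes of the second
action in one stage as signs $y_1,\ldots,y_N$. Their density relative to
fair signs is $F_\vartheta=\Exs\prod_l(1+\alpha U_\vartheta y_l)$. By
symmetry of $U_0$ and the arithmetic--geometric mean inequality,
$F_0\ge(1-\alpha^2)^{N/2}\ge1/2$. By Parseval's identity,
\[
\|F_1-F_0\|_{L^2}^2\le4\sum_{j\ge p}\binom Nj\alpha^{2j}\le8(N\alpha^2)^p.
\]
So the $\chi^2$-divergence per stage is at most $16(N\alpha^2)^p$, and the
total Kullback--Leibler divergence is at most $16k(N\alpha^2)^p$. Hence
$N\alpha^2\ge c'k^{-1/p}$, as claimed. \qed

\subsection{Proof of Proposition~\ref{PropPlugin}}

Take $k=\lceil H^7\rceil$ blocks, each with a state $x_i$ of reward one and
a state $y_i$ of reward zero. From $x_i$, the chain stays put or moves to
$y_i$ with equal probability. From $y_i$, it moves to a uniformly random
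$x_j$. By symmetry, $v^*$ takes only two values, $v_x\le H$ and
$\gamma v_x$, so $b\le1$. After the chain leaves its initial block, each
state receives at most $H/k$ discounted visits. Thus $\kappa\le3$ and
$\nu_\epsilon\le c$, and Corollary~\ref{CorExplicit} gives the bound on
$1/\I$.

Let $\widehat p\sim\mathrm{Binomial}(N,1/2)/N$. Consider an auxiliary walk
that draws a new exit probability $\widehat p$ whenever it enters a block.
With $\psi(p)=1/(1-\gamma+\gamma p)$, its value at entry satisfies
$\widetilde v=\Exs[\psi(\widehat p)(1+\gamma^2\widehat p\,\widetilde v)]$.
Solving this equation gives
\[
\widetilde v=F(\Exs\psi(\widehat p))\quad\text{and}\quad v_x=F(\psi(1/2)),
\qquad\text{where }F(y)=\frac{Hy}{1+\gamma y}.
\]
Since $\psi''\ge2\gamma^2$, we have
$\Exs\psi(\widehat p)\ge\psi(1/2)+\gamma^2/(4N)$. As $F$ is increasing and
$\psi(1/2)\le2$, it follows that
$\widetilde v-v_x\ge H\gamma^2/(39N)\ge H/(50N)$ for $H\ge10$.

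Let $Z$ be the average of the plug-in values of $x_1,\ldots,x_k$. Then
$\Exs Z$ is the expected return of a walk in the empirical chain from a
uniformly random $x_i$. Likewise, $\Exs Z^2$ is the expected product of the
returns of two such walks that are independent given the data. Reveal the
samples only as the walks need them. Until some block is entered twice, the
walks can be coupled with independent auxiliary walks. For walks of lengths
$t$ and $t'$, such a repetition has probability at most $(t+t'+2)^2/k$.
Summing with the discount weights gives
\[
|\Exs Z-\widetilde v|\le2H^3/k\qquad\text{and}\qquad
|\Exs Z^2-\widetilde v^2|\le8H^4/k.
\]
Hence $\Exs(Z-\widetilde v)^2\le12H^{-3}$, and
$Z\ge\widetilde v-5H^{-3/2}$ with probability at least $1/2$. For
$N\le H^2$ and large $H$, this gives $Z-v_x\ge H/(100N)$. \qed

\section{Discussion}

We have shown that a model-free method attains the two-point local minimax
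sample complexity for estimating $Q$-functions. The comparison holds up to
logarithms, a constant factor in the accuracy, a factor
$\log(2|\Pi_\epsilon|)$ and a burn-in $\kappa H$, and neither of the last
two can be removed in general. We have not optimized the powers of the
logarithms. On an individual problem with many near-ties, the factor
$\log|\Pi_\epsilon|$ may be conservative, and
Proposition~\ref{PropLimits}(b) shows that an exact description of such
problems must go beyond two-point bounds. It would also be useful to have
analogous results for policies and for noisy rewards, together with a
data-driven rule for choosing $N$.

\appendix

\section{Auxiliary lemmas for Theorem~\ref{ThmMain}}

\subsection{Proof of Lemma~\ref{LemOracle}}

Let $\varrho=\min\{\I(\epsilon/8),1/(2\kappa H)\}$ and
$\phi(P')=\gamma(P'-P)v^*$. Suppose that $\KL(P'\|P)<\varrho$, and let $v'$
be the optimal value function of $P'$. Then $\theta^*(P')$ is within
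$\epsilon/8$ of $\theta^*$, and it equals $Q[r+\phi(P')+\xi]$ with
$\xi=\gamma(P'-P)(v'-v^*)$. By~\eqref{EqnLocal}, it also equals
$Q_\epsilon[r+\phi(P')+\xi]$. By~\eqref{EqnPinsker}, we have
$\ninf{G^\pi\xi}\le\epsilon/8$ for all $\pi\in\Pi_\epsilon$. Therefore
\begin{equation}\label{EqnLinearized}
\ninf{Q_\epsilon[r+\phi(P')]-\theta^*}\le\epsilon/4.
\end{equation}

The kernels that violate~\eqref{EqnLinearized} form a union of at most
$2D|\Pi_\epsilon|$ convex sets. These are the half-spaces
$\{G^\pi(r+\phi(P'))(z)>\theta^*(z)+\epsilon/4\}$ for $\pi\in\Pi_\epsilon$,
and the sets $\{Q_\epsilon[r+\phi(P')](z)<\theta^*(z)-\epsilon/4\}$, which
are intersections of half-spaces. On each of them,
$\KL(\cdot\|P)\ge\varrho$.

For such a set $\mathcal S$, we use Csisz\'ar's argument~\cite{Csi84}. If
$\{\Ph\in\mathcal S\}$ has positive probability, let $\mu$ be the
conditional law of the batch, with marginals $\mu_{l,z}$. The divergence of
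$\mu$ from the product law of the batch is
$-\log\mathbb P[\Ph\in\mathcal S]$. By superadditivity and convexity of the
divergence,
\[
-\log\mathbb P[\Ph\in\mathcal S]\ge\sum_{l,z}\KL(\mu_{l,z}\|P_z)
\ge N_0\KL(\Exs_\mu\Ph\,\|\,P)\ge N_0\varrho\ge\ell,
\]
where we used that $\Exs_\mu\Ph\in\mathcal S$. By a union bound, $\Ph$
satisfies~\eqref{EqnLinearized} with probability at least $1-2De^{-L}$.
The claim now follows from~\eqref{EqnLocal}. \qed

\subsection{Proof of Lemma~\ref{LemDet}}

Define $\Gamma(\Delta)(x,u):=\Exs(\gamma\Delta(x')-\Delta(x))^2$, where
$x'\sim P_{(x,u)}$. Expanding the square gives
$\Gamma(\Delta)=\gamma^2P(\Delta^2)-\Delta^2+2\Delta\,\A\Delta$. Since
$\gamma^2\le\gamma$ and $\A1\ge0$, we obtain
\begin{equation}\label{EqnVar}
\frac{\sigma^2(\Delta)}{s}\le\frac{\Gamma(\Delta)}{s}
\le\A\Big(s-\frac{\Delta^2}{s}\Big)+2|\A\Delta|
\qquad\text{whenever }\ninf\Delta\le s.
\end{equation}

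\paragraph{Proof of part (a):} Choose $0\le h\le s$ with
$|f'-f|\le\alpha(\A h+g_f)$. Then $\A(V[f]+\alpha h)\ge f'$ everywhere, and
$\A(V[f]-\alpha h)\le f'$ wherever $g_f=0$. The comparison principle gives
$|V[f']-V[f]|\le\alpha h$. The bound on $Q$ follows because
$\ninf{f'-f}\le\alpha s$. For the last claim, take $\alpha=1/2$. The
identity $g_f=g_{f'}+\A(V[f]-V[f'])+f'-f$ gives
\[
g_f\le2g_{f'}+\A h',\qquad\text{where }h'=2(V[f]-V[f'])+h\in[0,2s].
\]
Hence $\A h_0+g_f\le3\{\A((h_0+h')/3)+g_{f'}\}$ for any $0\le h_0\le s$.

\paragraph{Proof of part (b):} Part (a) gives $\ninf{v-V[f]}\le2s$. Also,
for some $0\le h\le s$,
\[
(f-\A v)_+\le|f-f'|+s/H\le\A(h+s)+g_f.
\]

\paragraph{Proof of part (c):} Let $\Delta=v-V[f]$, and let $h$ be as in
the definition of regularity. Since $-\A\Delta=g_f+f-\A v$, we have
\[
|\A\Delta|=\A\Delta+2(-\A\Delta)_+\le\A(\Delta+s+2h)+4g_f.
\]
By~\eqref{EqnVar}, we get $\sigma^2(\Delta)/s\le\A h'+8g_f$ with
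$0\le h'\le9s$. As $\sigma^2(\Delta)\le s^2$, this gives
$\|\sigma^2(\Delta)\|_{s,f}\le9s$.

\paragraph{Proof of part (d):} We have $\ninf{v^*}\le s_0$ and
$\A v^*\ge r\ge-s_0/H$, so $|\A v^*|\le\A(v^*+2s_0)$. Now
apply~\eqref{EqnVar}. \qed

\subsection{Proof of Lemma~\ref{LemEpoch}}

Write $V=V[f]$, $g=g_f$ and $d_i=2^i\lambda$. Note that $K\lambda=2s$ and
$3H\lambda\le3s/32$, and that $\ninf{y_k-V}\le3s$ for all $k$.

\paragraph{Sampling errors:} In a call to $\mathcal V(\Delta;d,p)$, the
variables $t=\eta Y_l/d$ satisfy $|t|\le1/2$. In this range,
$e^{-t-t^2}\le1-t$ and $e^{t+t^2}\le1+t+3t^2$. By Chernoff's bound,
conditionally on the past, each entry satisfies
\[
-\frac{dL}{\eta p}\le\mathcal V(\Delta;d,p)-\gamma P\Delta
\le\frac{3\eta\Gamma(\Delta)}{d}+\frac{dL}{\eta p}
\]
with probability at least $1-2e^{-L}$. In every call,
$dL/(\eta p)\le\lambda/J$. We work on the event that these bounds hold for
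all entries and all calls, which has probability at least $1-2DKe^{-L}$.

For $0\le k<K$, let $k_i=2^i\lfloor k/2^i\rfloor$ and
$\Delta_{k,i}=y_{k_i}-y_{k_{i+1}}$, so that $\ninf{\Delta_{k,i}}\le d_i$.
Unrolling the recursion along the binary expansion of $k$ gives
$\theta_k=f+\gamma Py_k+e_k$, where
\begin{equation}\label{EqnInnerErr}
-\lambda\le e_k\le\lambda+3\eta\sum_{i=0}^{J-1}\Gamma(\Delta_{k,i})/d_i.
\end{equation}

\paragraph{Residuals:} Let $R_k=f-\A y_k$. If state $x$ moves up from step
$k$ to step $k+1$, then $R_{k+1}(x,u)\le R_k(x,u)$ for all $u$. If it moves
down, then $\theta_k(x,u)\le y_k(x)$, so $R_k(x,u)\le\lambda$ and
$R_{k+1}(x,u)\le3\lambda$. Thus the residuals at a state are at most
$3\lambda$ from its first downward move onward. At all times,
\[
R_k\le\psi:=(R_0)_++3\lambda\le\A h+g\qquad\text{for some }0\le h\le2s.
\]

\paragraph{Variances:} We have
$0\le\psi-R_k=\psi+g+\A(y_k-V)\le\A(y_k-V+h)+2g$. For any $k$ and $k'$, it
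follows that
\[
|\A(y_k-y_{k'})|\le(\psi-R_k)+(\psi-R_{k'})\le\A(y_k+y_{k'}-2V+2h)+4g.
\]
By~\eqref{EqnVar}, we get $\Gamma(\Delta_{k,i})/d_i\le\A\Phi_{k,i}+8g$,
where
\[
\Phi_{k,i}:=\big(d_i-\Delta_{k,i}^2/d_i\big)+2\big(y_{k_i}+y_{k_{i+1}}-2V+2h\big).
\]
Since $d_i\le s$, we have $\ninf{\Phi_{k,i}}\le21s$. As $k$ varies, the
first bracket changes fewer than $K/2^i$ times, by at most $d_i$ each time.
Each of $y_{k_i}$ and $y_{k_{i+1}}$ travels a total distance of at most
$K\lambda$. Hence $\sum_k\ninf{\Phi_{k+1,i}-\Phi_{k,i}}\le10s$.

Set $\Phi_k=3\eta\sum_i\Phi_{k,i}$ for $k<K$, and $\Phi_K=\Phi_{K-1}$.
Since $3\eta J=1/200$, we conclude from~\eqref{EqnInnerErr} that
\[
e_k\le\lambda+\A\Phi_k+g,\qquad\ninf{\Phi_k}\le0.105s,\qquad
\sum_{k<K}\ninf{\Phi_{k+1}-\Phi_k}\le0.05s.
\]

\paragraph{Contraction:} Let $\beta_k=\max_x(y_k-V-\Phi_k)(x)$. Since
$f+g=\A V$, we have
\[
\theta_k\le\A(V+\Phi_k)+\gamma Py_k+\lambda\le V+\Phi_k+\gamma\beta_k+\lambda.
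\]
After an upward move, $y_{k+1}(x)\le\max_u\theta_k(x,u)+\lambda$.
Considering both kinds of move, we obtain
\begin{align*}
\beta_{k+1}&\le\max\{\gamma\beta_k+2\lambda,\ \beta_k-\lambda\}+\ninf{\Phi_{k+1}-\Phi_k}\\
&\le\max\{3H\lambda,\ \beta_k-\lambda\}+\ninf{\Phi_{k+1}-\Phi_k}.
\end{align*}
Because $\beta_0\le1.105s<K\lambda$, iterating gives
$\beta_K\le3H\lambda+0.05s$. Therefore
\[
y_K-V\le(3/32+0.05+0.105)s\le s/4.
\]
A state that never moved down would end with $y_K(x)\ge V(x)+s$. So every
state has moved down, and $R_K\le3\lambda\le s/(4H)$. By the comparison
principle, this also gives $y_K\ge V-s/4$. \qed

\subsection{Proof of Lemma~\ref{LemBatch}}

The variable $(G^\pi\xi)(z)$ is a sum of independent centered terms, one
for each draw. The terms at absorbing states vanish, and the others are at
most $2\kappa\ninf\Delta/n$ in absolute value. Their total variance is at
most $\kappa\,(G^\pi\sigma^2(\Delta))(z)/n$. By Bernstein's inequality and
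a union bound, with probability at least $1-4De^{-L}$ we have
\[
|\xi|\le\sigma(\Delta)\sqrt{\frac{2L}n}+\frac{2L\ninf\Delta}{n},\qquad
|G^\pi\xi|\le\sqrt{\frac{2\kappa\ell}{n}\,G^\pi\sigma^2(\Delta)}
+\frac{2\kappa\ell\ninf\Delta}{n}
\]
for all $\pi\in\Pi_\epsilon$. This event does not involve $s$ or $f$. By
homogeneity, we may assume that $[\Delta]_{s,f}=1$. Then $\ninf\Delta\le s$
and $\sigma^2(\Delta)\le s\min\{s,\A h+g_f\}$ for some $0\le h\le s$.

For part (a), the inequality
$2\sigma(\Delta)\le\sqrt H\sigma^2(\Delta)/s+s/\sqrt H$ gives
$\|\sigma(\Delta)\|_{s,f}\le\sqrt H$. Hence
$\|\xi\|_{s,f}\le\sqrt2\rho+2\rho^2\le4\rho$.

For part (b), the matrix $G^\pi-I$ is non-negative. It maps $\A h$ to
$\gamma Ph$, and $g_f$ to $d:=Q[f]-G^\pi f\ge0$. Therefore
$G^\pi\sigma^2(\Delta)\le s^2+s(s+d)\le2(s+d)^2$. Substituting this bound
and using $\kappa\ell/n\le1$ proves the claim. \qed

\end{document}
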